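# SMOOTHING NOISY DATA OF UNKNOWN REGULARITY UNDER AN ARBITRARY WEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the weighted integrated mean squared error of regression estimators when the smoothness is unknown and the weight is an arbitrary probability measure. For $N=2^n$ equally spaced observations with independent errors and a known bound on their variance, a multiresolution estimator is constructed in $\mathcal O(N)$ operations. Its risk is bounded explicitly on all Hölder balls up to a prescribed order. For Gaussian errors and large $N$, no estimator that does polynomially better at the zero function can improve this bound by more than a constant. This identifies the weights for which adaptation costs nothing. We then treat arbitrary designs, with Gaussian errors of known nonsingular covariance, and any nested family of convex classes. Up to an absolute constant, prescribed risks bounded away from zero are attained by one estimator if and only if they exceed the minimax risks and satisfy a two-point inequality.

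*Key words and phrases:* Adaptive estimation, median of means, modulus of continuity, multiresolution analysis, nonparametric regression.

## 1. Introduction

This paper asks how small the weighted error of a curve estimator can be when the smoothness of the curve is not known.

Consider observations
$$Y_i=g(x_i)+\epsilon_i,\qquad 0\le i\le N-1, \tag{1.1}$$
with fixed design points and centered errors. Given a finite measure $u$, called the weight, the integrated mean squared error (IMSE) of an estimator $T$ is
$$R(T,g)=E_g\|T-g\|_u^2,\qquad \|f\|_u^2=\int f^2\,du .$$

Antoniadis (1994) took $x_i=i/N$, $N=2^n$, i.i.d. errors of finite variance, and a weight with a $C^1$ density supported inside $(0,1)$. His Theorem 3.1 bounds the IMSE of the coiflet projection at resolution $j$, for $g$ of smoothness $m$, by
$$\mathcal O(2^{-2j\min([m],r_\phi)})+\mathcal O(2^{j-n})+\mathcal O(2^j2^{-2(n-j)(\alpha_\phi+1/2)}), \tag{1.2}$$
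where $r_\phi$ and $\alpha_\phi$ are regularity indices of the coiflet. The resolution is chosen from $m$.

For weights with a bounded density the problem is now well understood. The optimal rate $N^{-2m/(2m+1)}$ of Stone (1982) can be reached without knowing $m$ (Lepski (1991), Cai (1999)). Sampling and boundary effects are treated by Donoho and Johnstone (1999) and Johnstone and Silverman (2004), and moment conditions on the errors by Baraud (2000) and Averkamp and Houdré (2005).

For other weights, ignorance of $m$ may have a cost. If $u$ is a point mass, $N$ must be replaced by $N/\log N$ (Lepski (1990), Brown and Low (1996)). Cai and Low (2005a) described the transition for uniform weights on shrinking intervals, in Gaussian noise. Weights that do not match the design also occur with degenerate designs (Antoniadis, Pensky and Sapatinas (2014)) and under covariate shift (Schmidt-Hieber and Zamolodtchikov (2024), Zamolodtchikov (2026)). Logarithmic gaps between upper and lower bounds remain in those works.

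The general question of when one estimator can be rate optimal on every class of a scale goes back to Lepski (1991, 1992). For a single linear functional and convex classes, Cai and Low (2005b) answered it by a between-class modulus of continuity. For norm losses, Juditsky and Nemirovski (2022) obtained adaptive estimators over unions of convex sets that are optimal up to logarithmic factors. Since the cost of adaptation is typically logarithmic itself, determining it requires bounds that match up to constants.

We give such bounds in two settings.

* In the model of Antoniadis, we replace (1.2) by an oracle inequality that holds for **every weight**, with a resolution chosen from the data. Only second moments are needed, and the computation remains $\mathcal O(N)$. The variance must have a known bound, unless the errors are i.i.d. and $N$ is large. For Gaussian errors we prove a matching lower bound among estimators that do polynomially better at zero. Adaptation is then free at smoothness $m$ exactly when
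$$\sum_{I\text{ dyadic},\ |I|=2^{-j}}u(I)^{2m+1}=\mathcal O(j^{-2m}).$$

* For Gaussian errors with known nonsingular covariance, we allow **every design, every weight and every nested family of convex classes**. Among the families of risks bounded away from zero, we characterize those that one estimator can attain, up to an absolute constant. This carries the theory of Cai and Low (2005b) from one linear functional to the IMSE, with no logarithmic loss.

Section 2 collects background material. Section 3 defines the estimator and states the results. Section 4 describes the algorithm and gives examples, and Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2. A Short Review of the Tools

Let $m>0$ and let $m'$ be the largest integer smaller than $m$. The Hölder ball $\mathcal F(m,L)$ consists of the functions $g\in C^{m'}[0,1]$ with
$$\max_{l\le m'}\|g^{(l)}\|_\infty\le L,\qquad |g^{(m')}(x)-g^{(m')}(y)|\le L|x-y|^{m-m'} .$$
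These balls are convex and symmetric. For fixed $L$ they decrease as $m$ increases.

Write $\mathcal D_j$ for the partition of $[0,1]$ into dyadic intervals of length $2^{-j}$. The intervals are open on the right, except for the last one. Fix an integer $q\ge1$. The piecewise polynomials of degree less than $q$ on the partitions $\mathcal D_j$ form a multiresolution analysis that needs no boundary correction (Alpert (1993)). Put
$$e_I(g)=\min_{\deg P<q}\ \sup_I|g-P| .$$
By Taylor's formula,
$$e_I(g)\le L|I|^m\qquad\text{for } g\in\mathcal F(m,L),\ m\le q. \tag{2.1}$$

Three facts about Gaussian observations will be used. Suppose that the error vector in (1.1) is $N(0,\Sigma)$, and put $|f|_\Sigma^2=\mathbf f^T\Sigma^{-1}\mathbf f$ with $\mathbf f=(f(x_i))_i$.

The first is a form of the constrained risk inequality of Brown and Low (1996). For every estimator $T$,
$$\|f-g\|_u\le R(T,f)^{1/2}+e^{|f-g|_\Sigma^2/2}R(T,g)^{1/2}. \tag{2.2}$$
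To see this, write $\|f-g\|_u\le E_f\|T-f\|_u+E_f\|T-g\|_u$ and apply the Cauchy–Schwarz inequality, using $E_g(dP_f/dP_g)^2=e^{|f-g|_\Sigma^2}$.

The second follows from the Gaussian isoperimetric inequality (Borell (1975)). If $\xi$ is a standard normal vector and $P(\xi\in B)\ge1/2$, then
$$P\{\operatorname{dist}(\xi,B)>s\}\le e^{-s^2/2},\qquad s\ge0. \tag{2.3}$$

The third concerns two convex subsets of $\mathbb R^N$ at distance $d$. From one $N(\theta,2\,\mathrm{Id})$ observation, one can test which of them contains $\theta$ with both error probabilities at most
$$e^{-d^2/16}. \tag{2.4}$$
For $d>0$ the test uses a hyperplane at distance $d/2$ from both sets. See Goldenshluger, Juditsky and Nemirovski (2015) for the general theory of such tests.

Finally, we need a selection rule. Let $(z_v)$ be points of a seminormed space, with penalties $w_v>0$. Suppose that in every pair of distinct indices one is declared to beat the other. Define
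$$D(v)=\max\Big\{w_v,\ \sup_{v'\text{ beats }v}\big(\|z_v-z_{v'}\|-w_{v'}\big)\Big\},$$
and let $\hat v$ minimize $D$. When the indices are finitely many integers and the larger one always wins, we call this the *ordered rule*. The general rule is a variant of that of Birgé (2006), and the ordered rule is a variant of those of Lepski (1991) and Goldenshluger and Lepski (2011).

**Lemma 2.1.** *For every $v$, $\|z_{\hat v}-z_v\|\le2D(v)$. For the ordered rule, every point $z$ and every $v$,*
$$\|z_{\hat v}-z\|\le3w_v+5\max_{v'\ge v}\big(\|z_{v'}-z\|-w_{v'}\big)_+ . \tag{2.5}$$

## 3. Adaptive Curve Estimation

### 3.1. Equally spaced data

In this subsection $x_i=i/N$, $N=2^n$, and $u$ is a Borel probability measure on $[0,1]$, which may depend on $N$. The errors are independent, with mean zero and variance at most $\sigma^2$. Put $\tau^2=\sigma^2/N$. Unless stated otherwise, constants depend only on $q$.

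We first adapt the multiresolution analysis to the weight by a stopping rule of Calderón–Zygmund type. For $j\ge0$ let
$$\lambda_j=\frac{2^j}{j+1}.$$
Start from $[0,1]$. Halve an interval $I$ whenever $|I|>2^{-j}$ and both halves $I'$ satisfy $u(I')\le\lambda_j|I'|$. Let $\mathcal P_j$ be the final partition, and call its cells of length greater than $2^{-j}$ *stopped*. Since $1\le\lambda_j\le\lambda_{j+1}$, the partition $\mathcal P_{j+1}$ refines $\mathcal P_j$, and
$$u(I)\le\lambda_j|I|\ \text{ for all } I\in\mathcal P_j,\qquad u(I)>\lambda_j|I|/2\ \text{ for stopped } I. \tag{3.1}$$
The purpose of the rule is to keep any single cell from contributing more than about $2^j\tau^2/(j+1)$ to the integrated variance.

Next we estimate $g$ on each dyadic interval. Let $\bar K$ be the least power of two that is at least $4(n+1)$. Assume $N\ge q\bar K$, and let $J$ be the largest integer with $2^Jq\bar K\le N$. The procedure uses a noise level $\hat\sigma$, and two constants $\kappa_1,\kappa_2$ that are specified in Section 6.

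Take $I\in\mathcal D_j$ with $j\le J$ and left endpoint $x_I$. For each $K=1,2,4,\dots,\bar K$, divide the observations in $I$ into $K$ groups according to the residue of $i$ modulo $K$. Fit a polynomial $\sum_{l<q}\theta_l((x-x_I)/|I|)^l$ to each group by least squares. Let $\hat\theta_{l,K}$ be the lower median of the $K$ estimates of $\theta_l$. For each $l$, select among the $\hat\theta_{l,K}$ by the ordered rule with penalties
$$w_K=4\kappa_1\hat\sigma\sqrt{K/(N|I|)} .$$
The selected coefficients define a polynomial $\hat P_I$. Combining medians of means over different numbers of groups is an idea of Devroye, Lerasle, Lugosi and Oliveira (2016).

**Lemma 3.1.** *Let $g$ be bounded. There is a random variable $\xi_I\ge0$, depending only on the errors in $I$, such that*
$$\sup_I|\hat P_I-g|\le Ce_I(g)+\tau|I|^{-1/2}\xi_I$$
*whenever $\sigma\le\hat\sigma\le2\sigma$. Moreover, $(E\xi_I^p)^{1/p}\le C\sqrt p$ for $1\le p\le\bar K/2$.*

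Put $\hat g_j=\sum_{I\in\mathcal P_j}\hat P_I1_I$. Our estimator $\hat g$ is selected among $\hat g_0,\dots,\hat g_J$ by the ordered rule in $L^2(u)$, with penalties $w_j=2\kappa_2\hat\sigma\sqrt{2^j/N}$. It uses neither $m$ nor $L$. Its risk is described by
$$S_j(m)=\sum_{I\in\mathcal P_j}|I|^{2m}u(I),\qquad \psi_N(m,L)=\min_{0\le j\le J}\{L^2S_j(m)+2^j\tau^2\}.$$

**Theorem 3.1.** (a) *Take $\hat\sigma=\sigma$. For every weight $u$ and every bounded measurable $g$,*
$$R(\hat g,g)\le C\min_{0\le j\le J}\Big\{\sum_{I\in\mathcal P_j}e_I(g)^2u(I)+\sigma^22^{j-n}\Big\}. \tag{3.2}$$
*In particular $R(\hat g,0)\le C\tau^2$, and for all $m\le q$ and $L>0$,*
$$\sup_{g\in\mathcal F(m,L)}R(\hat g,g)\le C\psi_N(m,L).$$

(b) *Let the errors be i.i.d. with unknown variance $\sigma^2\in(0,\infty)$. Split the numbers $(Y_{2i+1}-Y_{2i})^2$ into $\bar K$ groups of equal size, let $\hat\sigma^2$ be the lower median of the group means, and truncate $\hat g$ at $\pm N$. Then (3.2) holds for all $u$ and all $g\in\mathcal F(m,L)$ once $N\ge N_0$, where $N_0$ depends only on $q$, $m$, $L$ and the error law.*

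If $u$ has a bounded density, then $\mathcal P_j=\mathcal D_j$ for large $j$. For $m\le q$ the bound is then the minimum over $j\le J$ of $\mathcal O(2^{-2jm})+\mathcal O(2^{j-n})$. This contains the rate obtained from (1.2), with $m$ in place of $[m]$, and is the known adaptive rate. What is new is the bound for general weights, together with its optimality.

The lower bound requires
$$L>\tau\qquad\text{and}\qquad L^2S_J(m)\le2^J\tau^2. \tag{3.3}$$
By (3.1), all cells of $\mathcal P_J$ have length at most $(2J+2)2^{-J}$, and $2^J\asymp N/\log N$. Hence, for fixed $m$, $L$ and $\sigma$, condition (3.3) holds for all large $N$, uniformly in $u$.

**Theorem 3.2.** *Let the errors be i.i.d. $N(0,\sigma^2)$, let $m\le q$, and assume (3.3). Let $0<\eta\le1$ and $A\ge1$. Every estimator $T$ with*
$$R(T,0)\le A\,\psi_N(m,L)^{1-\eta}\tau^{2\eta} \tag{3.4}$$
*satisfies*
$$\sup_{g\in\mathcal F(m,L)}R(T,g)\ge c\,\psi_N(m,L),$$
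*where $c>0$ depends only on $q$, $\eta$ and $A$.*

Since $S_j(m)\ge2^{-2jm}$, for fixed $m,L,\sigma$ the quantity $\psi_N$ is at least of order $N^{-2m/(2m+1)}$. Thus (3.4) holds for some $\eta$ and $A$ whenever
$$R(T,0)=\mathcal O(N^{-2m/(2m+1)-\delta})\quad\text{for some }\delta>0. \tag{3.5}$$
Any estimator that is rate optimal, even up to logarithms, on one smoother Hölder ball satisfies (3.5).

For a fixed weight, the rate can be read from
$$H_j(m)=\sum_{I\in\mathcal D_j}u(I)^{2m+1}.$$

**Corollary 3.1.** *Fix $u$, $m\le q$, $L$ and $\sigma$, and let $N=2^n\to\infty$.*

(a) *For i.i.d. Gaussian errors, there are estimators satisfying (3.5) with maximal IMSE $\mathcal O(N^{-2m/(2m+1)})$ on $\mathcal F(m,L)$ if and only if $H_j(m)=\mathcal O(j^{-2m})$. When this condition holds, $\hat g$ has both properties for all the errors allowed in Theorem 3.1.*

(b) *If $H_j(m)\asymp j^{-b}$ with $b\ge0$, then*
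$$\psi_N\asymp N^{-2m/(2m+1)}(\log N)^{(2m-b)_+/(2m+1)}.$$

(c) *If $u$ has an atom, then $\psi_N\asymp(\log N/N)^{2m/(2m+1)}$. Otherwise $\psi_N$ is of smaller order.*

### 3.2. Arbitrary designs and convex classes

Now let the design points be arbitrary points of a Euclidean space, and let $u$ be any finite Borel measure there. The error vector is $N(0,\Sigma)$, with $\Sigma$ known and nonsingular.

Let $(\mathcal F_a)$ be a family of convex sets of $u$-square integrable functions that have a common element. The family may be uncountable. The minimax root risks and the between-class moduli are
$$r_a=\inf_T\sup_{g\in\mathcal F_a}R(T,g)^{1/2},$$
$$\omega_{ab}(s)=\sup\{\|f-g\|_u:\ f\in\mathcal F_a,\ g\in\mathcal F_b,\ |f-g|_\Sigma\le s\}.$$

A *profile* is a family $\rho=(\rho_a)$ of real numbers with $\inf_a\rho_a>0$. The extent to which one estimator can attain it is measured by
$$\Gamma(\rho)=\inf_T\ \sup_a\ \sup_{g\in\mathcal F_a}\frac{R(T,g)^{1/2}}{\rho_a}.$$
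We compare this with a quantity that involves only one class, or two functions, at a time:
$$\Gamma_0(\rho)=\max\Bigg\{\sup_a\frac{r_a}{\rho_a},\ \ \sup_{a,b}\frac{\omega_{ab}\big(\sqrt{1+|\log(\rho_a/\rho_b)|}\,\big)}{\max(\rho_a,\rho_b)}\Bigg\}.$$

**Theorem 3.3.** *In the Gaussian setting of this subsection, suppose that the family is the union of $M$ subfamilies, each totally ordered by inclusion. Then, for every profile,*
$$\tfrac13\,\Gamma_0(\rho)\le\Gamma(\rho)\le2600\sqrt{1+\log M}\ \Gamma_0(\rho).$$
*In particular, for a nested family the two quantities agree up to an absolute constant.*

When the minimax risks are finite and bounded away from zero, the choice $\rho_a=r_a$ gives a necessary and sufficient condition for adaptation without loss over a nested family.

For symmetric classes the best profiles have a closed form. Put
$$\Omega_a(s)=\sup\{\|f\|_u: f\in\mathcal F_a,\ |f|_\Sigma\le s\}.$$

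**Corollary 3.2.** *In the same setting, let the classes be nested, convex and symmetric about zero, with finite $r_a$. For $\rho_0>0$ define*
$$\rho_a=\rho_0+r_a+\Omega_a\Big(\sqrt{1+\log(1+r_a/\rho_0)}\Big). \tag{3.6}$$
*There is one estimator with root IMSE at most $C\rho_0$ at zero and at most $C\rho_a$ on every $\mathcal F_a$, where $C$ is absolute. Conversely, if $R(T,0)\le\rho_0^2$, then for every $a$,*
$$\max\Big\{\rho_0,\ \sup_{g\in\mathcal F_a}R(T,g)^{1/2}\Big\}\ge\rho_a/7 .$$

Thus, once the risk at zero is fixed, there is no further trade-off between the classes beyond constants. This applies to the balls $\mathcal F(m,L)$, $0<m<\infty$, with $L$ fixed, for every design and weight on $[0,1]$.

## 4. Numerical Aspects and Examples

### 4.1. The pyramid algorithm

We count arithmetic operations and comparisons for the estimator of Section 3.1. The weight is supplied through its moments of order at most $2q-2$ on the cells of $\mathcal D_J$.

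For each $I\in\mathcal D_J$ and each residue modulo $\bar K$, form the sums that enter the normal equations. This takes $\mathcal O(N)$ operations. The sums for a parent interval follow from those of its two halves by the binomial formula, and the sums for smaller $K$ by merging residues. The moments of $u$ are passed up the pyramid in the same way.

Medians are computable in linear time (Blum et al. (1973)). All the $\hat P_I$ are therefore obtained in $\mathcal O(2^J\bar K)=\mathcal O(N)$ operations. For $j<l$, the distance $\|\hat g_j-\hat g_l\|_u$ costs $\mathcal O(2^l)$ operations, so the final selection costs $\mathcal O(J2^J)=\mathcal O(N)$. The total has the same order as for the coiflet smoother.

### 4.2. Examples

**Singular weights.** Suppose that $u(I)\le C|I|^\delta$ for some $\delta>0$. This covers the Cantor measure and every density in $L^p$ with $p>1$. Then $H_j(m)$ decreases geometrically, and adaptation is free for every $m\le q$.

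**An integrable weight with a phase transition.** Let $u([0,x])=(1+\log(1/x))^{-\gamma}$ with $\gamma>0$, and number the cells of $\mathcal D_j$ from $0$. Cell $0$ has mass of order $j^{-\gamma}$. Cell $i\ge1$ has mass $\mathcal O(i^{-1}j^{-1-\gamma})$ if $i<2^{j/2}$, and $\mathcal O(i^{-1})$ otherwise. Hence $H_j(m)\asymp j^{-\gamma(2m+1)}$, and
$$\psi_N\asymp N^{-2m/(2m+1)}(\log N)^{(2m/(2m+1)-\gamma)_+}.$$
Although this weight has a density, adaptation is free only when $2m/(2m+1)\le\gamma$.

**A design that thins out at a point.** Let $x_i=(i/N)^{1/(\beta+1)}$ with $\beta>0$, let $u$ be Lebesgue measure on $[0,1]$, and let the errors be i.i.d. $N(0,\sigma^2)$. This is a fixed-design version of a problem for which Antoniadis, Pensky and Sapatinas (2014) obtained adaptive rates up to logarithms. Apply Corollary 3.2 to the balls $\mathcal F(m,L)$ with $\rho_0=N^{-1/2}$. We show in Section 6 that, for fixed $m,L,\sigma$ and with $\zeta=(2m+1)/(2m+1+\beta)$, the orders are as follows.

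| Range | Minimax IMSE $r_m^2$ | Adaptive IMSE $\rho_m^2$ |
|---|---|---|
| $\beta<1+1/(2m)$ | $N^{-2m/(2m+1)}$ | $N^{-2m/(2m+1)}$ |
| $\beta=1+1/(2m)$ | $N^{-2m/(2m+1)}\log N$ | $N^{-2m/(2m+1)}\log N$ |
| $\beta>1+1/(2m)$ | $N^{-\zeta}$ | $(\log N/N)^{\zeta}$ |

## 5. Discussion and Possible Extensions

The two upper bounds have different scopes. Theorem 3.1 needs only second moments and has a fast algorithm, but it uses the regular design. Theorem 3.3 allows any design, but it uses the Gaussian law and takes nearly minimax estimators of the individual classes as input. We make no claim about its computational cost. The constants have not been optimized, and no simulations have been carried out.

The factor $\sqrt{1+\log M}$ in Theorem 3.3 has the right order. Take $N=M$ distinct design points and $\Sigma=\mathrm{Id}$, and let $u$ be counting measure on the design. Let $\mathcal F_a$ consist of the functions that vanish outside $x_a$. For $\rho_a\equiv1$ we have $\Gamma_0=1$. Fano's lemma, applied to spikes of height a small multiple of $\sqrt{\log M}$, shows that $\Gamma$ is at least of order $\sqrt{\log M}$.

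The Hilbert structure of the loss enters the proof of Theorem 3.3 only in passing to infinite unions and in removing an auxiliary randomization. For finite families and randomized estimators, the same proof therefore applies to any separable seminorm, for example an $L^p$ norm or the supremum norm on $C[0,1]$. We do not know the corresponding characterization for arbitrary designs when the errors have only two moments.

## 6. Proofs of the Results

**Proof of Lemma 2.1.** If $v$ beats $\hat v$, then $\|z_{\hat v}-z_v\|\le D(\hat v)+w_v\le2D(v)$. If $\hat v$ beats $v$, then
$$\|z_{\hat v}-z_v\|\le D(v)+w_{\hat v}\le D(v)+D(\hat v)\le2D(v).$$

For the ordered rule, let $\Delta$ be the maximum in (2.5). Then $\|z_v-z\|\le w_v+\Delta$, and the triangle inequality gives $D(v)\le w_v+2\Delta$. Hence $\|z_{\hat v}-z\|\le2(w_v+2\Delta)+w_v+\Delta$. ∎

**Proof of Lemma 3.1.** Each group has $\nu=N|I|/K\ge q$ points. After $I$ is rescaled to the unit interval, they are $(i+y)/\nu$, $0\le i<\nu$, for some $y\in[0,1]$. The normalized Gram matrix of $1,x,\dots,x^{q-1}$ at these points is positive definite and continuous in $y$. As $\nu\to\infty$ it tends to the Hilbert matrix, uniformly in $y$. Its inverse is therefore bounded in terms of $q$.

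Consequently every fitted coefficient is a linear combination of the observations in its group, with multipliers bounded by $\kappa_1/\nu$. This defines $\kappa_1$.

Let $\theta_l^*$ be the coefficients of a polynomial attaining $e_I(g)$, and put $s=\kappa_1\tau|I|^{-1/2}$. Least squares reproduces polynomials. Each group estimate of $\theta_l^*$ thus has bias at most $\kappa_1e_I(g)$ in absolute value, and a centered part of variance at most $Ks^2$. Hence
$$|\hat\theta_{l,K}-\theta_l^*|\le\kappa_1e_I(g)+s\sqrt K\,W_{l,K},$$
where $W_{l,K}$ is the absolute value of the median of $K$ independent centered variables of variance at most one.

If $W_{l,K}>x\ge1$, at least half of these variables exceed $x$ in absolute value. Chebyshev's inequality and a union bound give $P(W_{l,K}>x)\le(2/x)^K$. For $K\ge2p$ it follows that
$$E(W_{l,K}-4)_+^p\le\int_4^\infty px^{p-1}(2/x)^K\,dx\le4^p2^{-K}. \tag{6.1}$$

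When $\sigma\le\hat\sigma\le2\sigma$, we have $4s\sqrt K\le w_K\le8s\sqrt K$. By (2.5), the selected coefficient differs from $\theta_l^*$ by at most $5\kappa_1e_I(g)+s\,\xi_{I,l}$, where
$$\xi_{I,l}=\min_K\Big\{24\sqrt K+5\sum_{K'\ge K}\sqrt{K'}\,(W_{l,K'}-4)_+\Big\}.$$
Here $K$ and $K'$ run over the powers of two up to $\bar K$.

Given $1\le p\le\bar K/2$, choose $K\in[2p,4p)$. By (6.1),
$$(E\xi_{I,l}^p)^{1/p}\le48\sqrt p+20\sum_{K'\ge2p}\sqrt{K'}\,2^{-K'/p}\le C\sqrt p .$$
The lemma follows with $\xi_I=\kappa_1\sum_{l<q}\xi_{I,l}$. ∎

**Proof of Theorem 3.1.** Put
$$B_j^2=\sum_{I\in\mathcal P_j}e_I(g)^2u(I),\qquad v_I=\frac{\tau^2u(I)}{|I|},\qquad Z_j^2=\sum_{I\in\mathcal P_j}v_I\xi_I^2 .$$
The sequence $B_j$ is nonincreasing because the partitions are nested. On the event $G=\{\sigma\le\hat\sigma\le2\sigma\}$, Lemma 3.1 gives $\|\hat g_j-g\|_u\le CB_j+Z_j$. From $|I|\ge2^{-j}$ and (3.1),
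$$\sum_{I\in\mathcal P_j}v_I\le2^j\tau^2,\qquad \bar v:=\max_{I\in\mathcal P_j}v_I\le\frac{2^j\tau^2}{j+1}. \tag{6.2}$$

The variables $\xi_I$, $I\in\mathcal P_j$, are independent. For integers $1\le k\le j+1$ we have $2k\le\bar K/2$, so $E\xi_I^{2k}\le C^kk!$. Expanding the power therefore gives
$$EZ_j^{2(j+1)}\le C^{j+1}EU^{j+1},\qquad U=\sum_{I\in\mathcal P_j}v_I\chi_I,$$
where the $\chi_I$ are independent standard exponential variables.

Since $Ee^{U/(2\bar v)}\le e^{\sum v_I/\bar v}$, we have $P(U>2\sum v_I+2\bar vx)\le e^{-x}$. Thus
$$(EU^{j+1})^{1/(j+1)}\le2\sum v_I+2(j+1)\bar v .$$
With (6.2) this yields
$$(EZ_j^{2j+2})^{1/(2j+2)}\le\kappa_2\tau2^{j/2},$$
which defines $\kappa_2$. Writing $y_j=2\kappa_2\tau2^{j/2}$, we obtain
$$E(Z_j-y_j)_+^2\le y_j^{-2j}EZ_j^{2j+2}\le\kappa_2^2\tau^22^{-j}. \tag{6.3}$$

On $G$ we have $y_j\le w_j\le2y_j$. By (2.5), for every $j\le J$,
$$\|\hat g-g\|_u\le6y_j+CB_j+5\max_{l\le J}(Z_l-y_l)_+ .$$
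Squaring and summing (6.3) over the levels gives
$$E\big(\|\hat g-g\|_u^2\,1_G\big)\le C(B_j^2+2^j\tau^2). \tag{6.4}$$
In case (a) the event $G$ is certain, which proves (3.2). The two particular bounds follow from $e_I(0)=0$ and (2.1).

In case (b), each group contains $N/(2\bar K)\to\infty$ terms. The square root of a group mean differs from its value for $g=0$ by at most $LN^{-\min(m,1)}$. By the law of large numbers, a group mean falls outside $[\sigma^2,4\sigma^2]$ with probability at most $1/16$ for large $N$, uniformly over $\mathcal F(m,L)$. The groups are independent, so
$$P(G^c)\le2^{\bar K}16^{-\bar K/2}\le N^{-4}.$$
For $N\ge L$, truncation does not increase the error, and it bounds the error by $2N$. The event $G^c$ therefore contributes at most $4N^{-2}$ to the risk. This is at most $\tau^2$ for large $N$, and (6.4) completes the proof. ∎

**Proof of Theorem 3.2.** Fix a smooth function $0\le\varphi\le1$ that equals one on $[0,1]$ and is supported in $(-1,2)$. Put $\varphi_I(x)=\varphi((x-x_I)/|I|)$, and let $3I$ be the open interval concentric with $I$ and three times as long.

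There is $c_0=c_0(q)\in(0,1/2]$ with the following property. If no point lies in more than three of the intervals $3I$ of a finite dyadic family, then
$$\sum_I\delta_I\varphi_I\in\mathcal F(m,L)\quad\text{whenever }|\delta_I|\le c_0L|I|^m. \tag{6.5}$$
Indeed, the functions $|I|^m\varphi_I$ have Hölder norms bounded in terms of $q$, and at most six of them are involved at any pair of points. Counting design points also gives
$$|\varphi_I|_\Sigma^2\le3|I|/\tau^2\qquad\text{for }|I|\ge1/N. \tag{6.6}$$

Write $\psi=\psi_N(m,L)$ and $\bar R=\sup_{\mathcal F(m,L)}R(T,g)$. The sequence $S_j$ is nonincreasing, with $S_0=1$. By (3.3) there is a largest $j$ with $L^2S_j>2^j\tau^2$, and $j<J$. For this $j$,
$$2^j\tau^2\le\psi\le2^{j+2}\tau^2. \tag{6.7}$$

*Case 1: $L^22^{-2jm}\ge2^{j-1}\tau^2$.* Put $\delta=c_02^{(j-1)/2}\tau$ and draw $g=\delta\sum_{I\in\mathcal D_j}\pm\varphi_I$ with independent uniform signs. By (6.5), $g\in\mathcal F(m,L)$.

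Fix $x\in I$ and condition on all signs except that of $I$. The two remaining functions differ by $2\delta$ at $x$. By (6.6), their distance in $|\cdot|_\Sigma$ is at most $2$. Every test between them has average error at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. The Bayes squared error at $x$ is therefore at least $\Phi(-1)\delta^2$. Integrating against $u$ and using (6.7) gives $\bar R\ge c\psi$.

*Case 2: $L^22^{-2jm}<2^{j-1}\tau^2$.* The stopped cells then contribute more than $2^{j-1}\tau^2$ to $L^2S_j$. By (3.1),
$$L^2\sum_{I\text{ stopped}}|I|^{2m+1}>(j+1)\tau^2/2 .$$

Go through the stopped cells in order of decreasing length, and keep $I$ if $3I$ is disjoint from the triples of the cells already kept. Call the resulting family $\mathcal I$. Every stopped cell lies in the sevenfold enlargement of a kept cell that is at least as long. The stopped cells are disjoint, so
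$$V:=L^2\sum_{I\in\mathcal I}|I|^{2m+1}\ge(j+1)\tau^2/14 .$$

For $0<t\le j+1$ define
$$f=c_0\Big(\frac{t\tau^2}{14V}\Big)^{1/2}L\sum_{I\in\mathcal I}|I|^m\varphi_I .$$
By (6.5), $f\in\mathcal F(m,L)$. The supports are disjoint, so (6.6) gives $|f|_\Sigma^2\le t$. By (3.1) and (6.7),
$$\|f\|_u^2\ge c_0^2\,\frac{t\tau^2}{14V}\cdot\frac{\lambda_jV}2\ge\frac{c_1\psi\,t}{j+1},\qquad c_1=\frac{c_0^2}{112}.$$
Inequality (2.2) now yields
$$\Big(\frac{c_1\psi\,t}{j+1}\Big)^{1/2}\le\bar R^{1/2}+e^{t/2}R(T,0)^{1/2}. \tag{6.8}$$

Take $t=\eta(j+1)/2$. By (3.4) and (6.7),
$$e^tR(T,0)\le A\sqrt e\,(\sqrt e/2)^{\eta j}\,\psi .$$
Since $\sqrt e<2$, inequality (6.8) gives $\bar R\ge c_1\eta\psi/8$ for $j\ge j_0(q,\eta,A)$. For $j<j_0$, take $t=1$ in (6.8) and use $R(T,0)\le\bar R$. This gives $\bar R\ge c_1\psi/(9j_0)$. ∎

**Proof of Corollary 3.1.** We first show that, for all large $j$,
$$\max\{1,(j+1)^{2m}H_j\}\le2^{2jm}S_j\le1+(2j+2)^{2m}H_{\lfloor j/2\rfloor}. \tag{6.9}$$

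Every cell of $\mathcal P_j$ has length at least $\max\{2^{-j},u(I)/\lambda_j\}$ and is a union of cells of $\mathcal D_j$. The lower bound follows because $x\mapsto x^{2m+1}$ is superadditive.

For the upper bound, the cells that are not stopped contribute at most $2^{-2jm}$ to $S_j$. A stopped cell has $|I|<2u(I)/\lambda_j\le2/\lambda_j$. For large $j$ it therefore lies inside a cell of $\mathcal D_{\lfloor j/2\rfloor}$. By superadditivity, the stopped cells contribute at most $(2/\lambda_j)^{2m}H_{\lfloor j/2\rfloor}$. This proves (6.9).

For large $N$, condition (3.3) holds, so the minimum defining $\psi_N$ is unchanged if all $j\ge0$ are allowed.

By (6.9), $H_j=\mathcal O(j^{-2m})$ is equivalent to $S_j=\mathcal O(2^{-2jm})$, and the latter implies $\psi_N=\mathcal O(N^{-2m/(2m+1)})$. Conversely, suppose that $\psi_N\le C'N^{-2m/(2m+1)}$ for large $N$. Given a large $j$, take the largest power of two $N$ with $C'N^{1/(2m+1)}<2^j\sigma^2$. Then $N\asymp2^{j(2m+1)}$ and $\psi_N<2^j\tau^2$. The minimum is thus attained at an index below $j$, and $L^2S_j\le\psi_N=\mathcal O(2^{-2jm})$. Part (a) now follows from Theorems 3.1 and 3.2.

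Under the hypothesis of (b), (6.9) gives $S_j\asymp2^{-2jm}j^{(2m-b)_+}$. Minimizing over $j$ gives the stated order.

If $u$ has an atom, then $H_j\asymp1$ and (b) applies with $b=0$. Otherwise $H_j\le\max_{I\in\mathcal D_j}u(I)^{2m}\to0$. Then $S_j=o(j^{2m}2^{-2jm})$, which proves (c). ∎

The proof of Theorem 3.3 rests on the next lemma. An estimator that is accurate with fixed probability is applied to successive random perturbations of the same data. The lemma shows that the waiting time for an accurate answer has bounded second moment, whatever the dimension. It is closely related to the reverse hypercontractivity of Borell (1982).

**Lemma 6.1.** *Let $X\sim N(\theta,2\,\mathrm{Id})$, and let $\xi_1,\xi_2,\dots$ be independent standard normal vectors, independent of $X$. Let $B$ be a Borel set with $P(X+4\xi_1\in B)\ge3/4$. Then $k^*=\min\{k:X+4\xi_k\in B\}$ satisfies $E(k^*)^2\le64$.*

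**Proof.** Put $p(x)=P(x+4\xi_1\in B)$ and $B'=\{p\ge1/2\}$. Since $E(1-p(X))\le1/4$, we have $P(X\in B')\ge1/2$.

A change of measure and the Cauchy–Schwarz inequality give $p(x')^2\le p(x)e^{|x-x'|^2/16}$. Hence
$$p(x)^{-2}\le16\exp\{\operatorname{dist}(x,B')^2/8\}.$$
By (2.3), $\operatorname{dist}(X,B')^2/4$ is stochastically smaller than a standard exponential variable. Thus $Ep(X)^{-2}\le32$. Given $X$, the variable $k^*$ is geometric, with second moment at most $2p(X)^{-2}$. ∎

**Proof of Theorem 3.3.** Suppose that an estimator has root IMSE at most $\Lambda\rho_a$ on every $\mathcal F_a$. Then $r_a\le\Lambda\rho_a$. If $\rho_a\le\rho_b$, inequality (2.2) gives
$$\omega_{ab}\Big(\sqrt{1+\log(\rho_b/\rho_a)}\Big)\le\Lambda\rho_b+\Lambda\sqrt{e\rho_a\rho_b}\le3\Lambda\rho_b .$$
This proves $\Gamma_0\le3\Gamma$.

For the other inequality we may assume $\Gamma_0<\infty$. After a translation, every class contains zero. Convexity then gives
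$$\omega_{ab}(xs)\le x\,\omega_{ab}(s),\qquad x\ge1. \tag{6.10}$$
After multiplying the data by $\Sigma^{-1/2}$, we may write $Y\sim N(Qg,\mathrm{Id})$, where $Q$ is linear and $|Qg|=|g|_\Sigma$.

*Step 1: reduction to a countable family.* In each of the $M$ subfamilies and for each integer $j$, merge the classes with $2^{j-1}<\rho_a\le2^j$ into their union, and omit empty unions. Each union is convex.

Its minimax root risk is the supremum of those of its members. To see this, let $r$ exceed that supremum. For each member $\mathcal F_a$, consider the estimators with root IMSE at most $r$ on $\mathcal F_a$. They form a nonempty, bounded, convex subset of the Hilbert space $L^2(P_0;L^2(u))$. This subset is closed, by Fatou's lemma and the equivalence of the laws $P_g$. These subsets are thus weakly compact. They are also nested, so they have a common element.

Fix $\Lambda>\Gamma_0$, and give each union of level $j$ the value $\sqrt{2(1+\log M)}\,\Lambda2^j$. If $a$ and $b$ are original indices of levels $j$ and $j'$, then
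$$1+|j-j'|\log2+\log M\le2(1+\log M)\big(1+|\log(\rho_a/\rho_b)|\big).$$
From now on, let $\mathcal F_a$ and $\rho_a$ denote the unions and their new values. By the last display and (6.10), they satisfy
$$r_a\le\rho_a,\qquad \omega_{ab}(\sqrt{t_{ab}})\le\max(\rho_a,\rho_b),\qquad t_{ab}:=1+|\log(\rho_a/\rho_b)|+\log M. \tag{6.11}$$
There are at most $M$ unions at each level, so
$$\sum_be^{-t_{ab}}\le3/e. \tag{6.12}$$

We shall construct an estimator with root IMSE at most $900\rho_a$ on every $\mathcal F_a$. This suffices, because $900\cdot2\sqrt2<2600$ and $\Lambda$ can be taken arbitrarily close to $\Gamma_0$.

*Step 2: lists of candidates.* For each $a$, choose an estimator $T_a$ with root IMSE at most $2\rho_a$ on $\mathcal F_a$. Since $L^2(u)$ is separable, we may assume that it takes countably many values.

Let $\xi_0,\xi_1,\dots$ be independent standard normal vectors, independent of $Y$. As in Nemirovski (2000), $Y^\pm=Y\pm\xi_0$ are independent $N(Qg,2\,\mathrm{Id})$ vectors. For $k\ge1$ define
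$$z_{a,k}=\sqrt{18}\;T_a\Big(\frac{Y^++4\xi_k}{\sqrt{18}}\Big),\qquad \mathcal H_{a,k}=\{f\in\mathcal F_a:\|f-z_{a,k}\|_u\le17\rho_a\}.$$
The sets $\mathcal H_{a,k}$ are convex.

Suppose that $g\in\mathcal F_a$. The argument of $T_a$ has law $N(Qg/\sqrt{18},\mathrm{Id})$, and $g/\sqrt{18}\in\mathcal F_a$. Hence $E\|z_{a,k}-g\|_u^2\le72\rho_a^2$, and
$$P(g\notin\mathcal H_{a,k})\le72/289<1/4 .$$
By Lemma 6.1, the first index $k^*$ with $g\in\mathcal H_{a,k^*}$ satisfies $E(k^*)^2\le64$.

*Step 3: selection.* The candidates are the pairs $v=(b,k)$ with $\mathcal H_v\ne\emptyset$, and their penalties are $w_v=55k\rho_b$. For two candidates $v,v'$, decide the winner by applying the test (2.4) to $Y^-$ and the convex sets $Q\mathcal H_v$, $Q\mathcal H_{v'}$. Testing convex neighborhoods of preliminary estimates follows Juditsky and Nemirovski (2022). Only countably many pairs of sets can occur, so the tests can be fixed in advance and all choices are measurable.

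Let $\hat v$ be given by the rule of Section 2. Only finitely many candidates have a penalty below any given bound. A minimizer therefore exists as soon as some $D(v)$ is finite, which Step 4 shows to hold almost surely. The estimator is $z_{\hat v}$, or zero if no $D(v)$ is finite.

*Step 4: the risk.* Let $g\in\mathcal F_a$ and $v^*=(a,k^*)$. Condition on $Y^+,\xi_1,\xi_2,\dots$. For a candidate $v=(b,k)$ write
$$d=\operatorname{dist}(Q\mathcal H_{v^*},Q\mathcal H_v),\quad t=t_{ab},\quad\bar\rho=\max(\rho_a,\rho_b),\quad y=\frac{k^*\rho_a+k\rho_b}{\bar\rho}.$$
The definition of $t_{ab}$ gives
$$y\ge\max(1,ke^{-t}),\qquad \bar\rho\le e^t\rho_a. \tag{6.13}$$

Choose elements of $\mathcal H_{v^*}$ and $\mathcal H_v$ whose distance in $|\cdot|_\Sigma$ approaches $d$. From (6.10) and (6.11),
$$\|z_{v^*}-z_v\|_u\le34\bar\rho+\bar\rho\,(1+d/\sqrt t).$$
Consider the excess
$$X_v=\big(\|z_{v^*}-z_v\|_u-w_{v^*}-w_v\big)_+ .$$
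Since $w_{v^*}+w_v=55\bar\rho y$, the excess vanishes unless $d>20y\sqrt t$, and it never exceeds $\bar\rho d$.

Because $g\in\mathcal H_{v^*}$, the conditional probability that $v$ beats $v^*$ is at most $e^{-d^2/16}$. Using $d^2e^{-d^2/32}\le12$ and (6.13), we obtain
$$X_v^2\,P(v\text{ beats }v^*)\le12\bar\rho^2e^{-12ty^2}\le12\rho_a^2\,e^{-9t}\exp(-ke^{-t}).$$
The sum of the last factor over $k$ is at most $e^t$. By (6.12) and $t_{ab}\ge1$,
$$E\sup_{v\text{ beats }v^*}X_v^2\le12\rho_a^2\sum_be^{-8t_{ab}}\le\rho_a^2,$$
where an empty supremum is zero.

Now $D(v^*)\le55k^*\rho_a+\sup_{v\text{ beats }v^*}X_v$. Hence $(ED(v^*)^2)^{1/2}\le441\rho_a$, and Lemma 2.1 gives
$$(E\|z_{\hat v}-g\|_u^2)^{1/2}\le17\rho_a+882\rho_a<900\rho_a .$$
By Jensen's inequality, the nonrandomized estimator $E(z_{\hat v}\mid Y)$ obeys the same bound. ∎

**Proof of Corollary 3.2.** Adjoin the class $\{0\}$, for which (3.6) gives the value $\rho_0$. The profile (3.6) is nondecreasing with respect to inclusion. Put $t_b=1+\log(1+r_b/\rho_0)$.

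Inequality (2.2) gives $\Omega_b(1)\le3r_b$, so (6.10) implies $\rho_b\le4\sqrt{t_b}\,(\rho_0+r_b)$. If $\mathcal F_a\subset\mathcal F_b$, it follows that
$$1+\log(\rho_b/\rho_a)\le t_b+\log(4\sqrt{t_b})\le4t_b .$$
Half the difference of two elements of $\mathcal F_b$ belongs to $\mathcal F_b$. Therefore
$$\omega_{ab}(2\sqrt{t_b})\le2\Omega_b(\sqrt{t_b})\le2\rho_b .$$
Thus $\Gamma_0(\rho)\le2$, and Theorem 3.3 with $M=1$ gives the estimator.

Conversely, let $R(T,0)\le\rho_0^2$, and let $\bar r\ge r_a$ be the maximal root IMSE of $T$ on $\mathcal F_a$. By (2.2),
$$\Omega_a(\sqrt{t_a})\le\bar r+e^{t_a/2}\rho_0\le\bar r+\sqrt e\,(\rho_0+r_a).$$
Hence $\rho_a\le4\bar r+3\rho_0$. ∎

**Proof of the rates in the table of Section 4.2.** Constants may now depend on $m,L,\sigma,\beta$. For $1\le t\le(\log N)^2$ put
$$h_t=(t/N)^{1/(2m+1+\beta)},\qquad V_N=\int_{h_1}^1(Nx^\beta)^{-2m/(2m+1)}\,dx .$$
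Partition $[0,1]$ into $[0,h_t)$ and intervals $I$ with $|I|\asymp(Nx_I^\beta)^{-1/(2m+1)}$. For these intervals $|I|\le Ch_t\le Cx_I$.

The number $n_I$ of design points is of order $th_t^{-2m}$ in the first cell and of order $|I|^{-2m}$ in the others. Thus $n_I\to\infty$ uniformly, and $|I|/n_I\le Ch_t^{2m+1}/t$. After a cell is rescaled to $[0,1]$, the distribution function of its design points is within $\mathcal O(1/n_I)$ of one whose density at $y$ is at least $cy^\beta$. The polynomial Gram matrices are therefore uniformly invertible.

Least squares of degree $m'$ on a cell then has bias at most $C|I|^m$ and variance at most $C/n_I$. Applied to the exact values of $f\in\mathcal F(m,L)$, it also gives
$$\sup_If^2\le C|I|^{2m}+Cn_I^{-1}\sum_{x_i\in I}f(x_i)^2 .$$
Multiplying by $|I|$ and summing over the cells, we get
$$r_m^2+\Omega_m(\sqrt t)^2\le C(h_t^{2m+1}+V_N).$$

For $t=1$, place inside every cell a smooth bump of height $c|I|^m$, with independent uniform signs. Each bump has bounded $|\cdot|_\Sigma$. The argument of Case 1 in the proof of Theorem 3.2 gives $r_m^2\ge c(h_1^{2m+1}+V_N)$. For general $t$, a single bump of height $ch_t^m$ in $[0,h_t)$ gives $\Omega_m(\sqrt t)^2\ge ch_t^{2m+1}$.

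Consequently $r_m^2\asymp N^{-\zeta}+V_N$. This implies $\log(r_m/\rho_0)\asymp\log N$, and so $\rho_m^2\asymp(\log N/N)^\zeta+V_N$. In the three rows of the table, $V_N$ has order $N^{-2m/(2m+1)}$, $N^{-2m/(2m+1)}\log N$ and $N^{-\zeta}$, while $\zeta$ is respectively larger than, equal to and smaller than $2m/(2m+1)$. ∎

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246-262.

Antoniadis, A. (1994). Smoothing noisy data with coiflets. *Statist. Sinica* **4**, 651-678.

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.* **18**, 1-41.

Averkamp, R. and Houdré, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.* **33**, 2164-2193.

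Baraud, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117**, 467-493.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273-325.

Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L. and Tarjan, R. E. (1973). Time bounds for selection. *J. Comput. System Sci.* **7**, 448-461.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207-216.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180**, 225-234.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27**, 898-924.

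Cai, T. T. and Low, M. G. (2005a). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* **33**, 184-213.

Cai, T. T. and Low, M. G. (2005b). On adaptive estimation of linear functionals. *Ann. Statist.* **33**, 2311-2343.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695-2725.

Donoho, D. L. and Johnstone, I. M. (1999). Asymptotic minimaxity of wavelet estimators with sampled data. *Statist. Sinica* **9**, 1-32.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* **9**, 1645-1712.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608-1632.

Johnstone, I. M. and Silverman, B. W. (2004). Boundary coiflets for wavelet shrinkage in function estimation. *J. Appl. Probab.* **41A**, 81-98.

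Juditsky, A. and Nemirovski, A. (2022). Aggregating estimates by convex optimization. *Math. Stat. Learn.* **5**, 55-116.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

Lepski, O. V. (1991). Asymptotically minimax adaptive estimation I. Upper bounds. Optimally adaptive estimates. *Theory Probab. Appl.* **36**, 682-697.

Lepski, O. V. (1992). Asymptotically minimax adaptive estimation II. Schemes without optimal adaptation. Adaptive estimates. *Theory Probab. Appl.* **37**, 433-448.

Nemirovski, A. (2000). *Topics in Non-parametric Statistics.* In Lecture Notes in Math. **1738**, Springer, Berlin.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* **30**, 1845-1877.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040-1053.

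Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
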